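# Sharp Stability Exponents for Orthogonalized Matrix Momentum on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strongly FedMuon can amplify the replacement of one training sample when the loss is convex and smooth. With $R$ rounds and a normalized local horizon $T$, the existing bound on the amplification is $\exp(O(RT))$ for every Lipschitz-controlled orthogonalization map. We show that the worst case is $\exp(\Theta(RT^{\kappa}))$, up to a polynomial in the number of steps, where $\kappa$ depends on the map. It equals $1/3$ for the smoothed polar map, $3/5$ for the exact matrix sign under a spectral gap, and $1$ for normalized Newton–Schulz. The upper bounds hold in every dimension, for every participation schedule and every fixed momentum coefficient. The lower bounds use two clients and matrices of size at most $2\times4$. For the smoothed polar map, the same exponent governs the risk gap: its worst case passes from $\widetilde O(n^{-1/2})$ to $1/\mathrm{polylog}(n)$ when $RT^{1/3}$ reaches order $\log n$.

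## 1 Introduction

Chang, Shi, Zhang, Li and Zhang [1] bound the risk gap of FedMuon through a neighboring-dataset recursion. The recursion sees the orthogonalization map only through a Lipschitz constant $L_{\rm Orth}$. It therefore gives the same conclusion for the smoothed polar map, the exact matrix sign under a spectral gap, and normalized Newton–Schulz. With stepsize $\eta$, smoothness $L_g$ and $E$ local steps, write $T\asymp\eta L_{\rm Orth}L_gE$. After $R$ rounds, their bound on the influence of one sample is $\exp(O(RT))/n$. They suggest that curvature or contraction might reduce this factor.

We study the question for convex losses, on which plain gradient descent has only linear amplification [2]. The three maps turn out to behave differently.

| Orthogonalization map | Amplification bound in [1] | Worst case on convex losses |
|---|---|---|
| Smoothed polar | $\exp(O(RT))$ | $\exp(\Theta(RT^{1/3}))$ |
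| Exact sign with a spectral gap | $\exp(O(RT))$ | $\exp(\Theta(RT^{3/5}))$ |
| Normalized Newton–Schulz | $\exp(O(RT))$ | $\exp(\Theta(RT))$ |

The first two maps are gradients of convex functions. A perturbation can then keep growing exponentially only if the momentum keeps oscillating, and convexity of the loss limits the oscillation within a round. Server averaging renews this allowance, which explains the factor $R$. The exact sign has the larger exponent because its derivative is singular. Frobenius normalization makes the derivative of Newton–Schulz nonsymmetric, and then no oscillation is needed.

**Contributions.**

- We prove schedule-conditional stability bounds that are subexponential in the number of local steps, for the smoothed polar map and for the exact sign (Theorem 4.1).
- We construct convex instances attaining all three exponents (Theorem 4.3). In particular, convexity does not improve the order of the exponent in [1] for Newton–Schulz.
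- We prove a matching lower bound on the risk gap for the smoothed polar map (Theorem 4.4). No other proof technique can therefore improve the exponent $1/3$.

## 2 Related Work

The closest work is [1], whose algorithm and orthogonalization maps we keep. Its lower bound is a one-step example in which the spectral gap fails. Our examples have a uniform gap or a globally Lipschitz map. MiMuon [3] gives single-machine stability upper bounds under a singular-value separation condition.

Uniform stability is due to Bousquet and Elisseeff [4]. On smooth convex losses, gradient descent is stable [2], and Lei, Wang and Yuan [5] prove on-average stability with momentum. In the other direction, Attia and Koren [6] prove exponential instability of accelerated gradient descent. Vansover-Hager et al. [7] prove exponential initialization sensitivity of mirror descent for a regularizer designed together with the objective. We borrow from [7] the idea of a perturbation that rotates along a reference path with a clock coordinate. Boudou et al. [8] show that non-affine aggregation cannot preserve cocoercivity for all convex losses. These works do not give subexponential upper bounds or fractional exponents for orthogonalized updates.

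Our potential function is the one used in dual space preconditioning [9]. The hard losses are built by smooth convex interpolation [10]. The risk-gap construction stores the sample in the iterate and uses nearly orthogonal code vectors. These devices come from lower bounds in stochastic convex optimization [11, 12, 13].

## 3 Setup

Client $i\in[N]$ holds a set $S_i$ of $n_i$ samples from a distribution $\mathcal D_i$ on $\mathcal Z_i$. All samples are independent, and $n=\sum_i n_i$. For $X\in\mathbb R^{d_1\times d_2}$ and positive weights $p_i$ summing to one, put
$$
\widehat F_i(X)=\frac1{n_i}\sum_{z\in S_i}\ell(X,z),\qquad \widehat F_S=\sum_ip_i\widehat F_i,\qquad F(X)=\sum_ip_i\,\mathbb E_{z\sim\mathcal D_i}\ell(X,z).
$$
Let $q=\min\{d_1,d_2\}$. We write $\|\cdot\|$ for the Frobenius norm of a matrix and for the induced norm of an operator on matrices.

### 3.1 Algorithm and Orthogonalization Maps

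We use Algorithm 1 of [1] with full-batch gradients and $\beta\in[0,1)$. In round $r$, each of the $K$ clients in $\mathcal C_r$ starts from the server state $(X^r,M^r)$ and performs $E$ steps
$$
M\leftarrow\beta M+(1-\beta)\nabla\widehat F_i(X),\qquad X\leftarrow X-\eta\,\mathrm{Orth}(M).
$$
The server averages the final models and the final momenta. The output is $X^R$.

Each map below transforms the singular values $\sigma$ of $M$. We attach to it a scale $\theta$ and an exponent $\kappa$.

- **(P)** Smoothed polar: $\sigma\mapsto\sigma/\sqrt{\sigma^2+\lambda}$, with $\theta=\sqrt\lambda$ and $\kappa=1/3$.
- **(S)** Exact sign: $\sigma\mapsto\operatorname{sign}\sigma$, with $\theta=\gamma$ from Assumption 4.2 and $\kappa=3/5$.
- **(NS)** Normalized Newton–Schulz: $\sigma\mapsto\mathsf p(\sigma/(\|M\|+\epsilon_{\rm ns}))$, with $\theta=\epsilon_{\rm ns}$ and $\kappa=1$. The composed polynomial $\mathsf p$ may be any odd polynomial of degree at least three with $\mathsf p'(0)>0$.

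In each case $L_{\rm Orth}\asymp1/\theta$. Define
$$
\mu=\frac{\eta L_g}{\theta},\qquad T=\mu E,\qquad g=\frac{G_{\max}}\theta .
$$

## 4 Theory

### 4.1 Assumptions

**Assumption 4.1.** Each $\ell(\cdot,z)$ is convex, has an $L_g$-Lipschitz gradient, and satisfies $\|\nabla\ell\|\le G_{\max}$. The initial state and the schedule do not depend on the data, and $\|M^0\|\le G_{\max}$.

**Assumption 4.2** (case (S) only)**.** For every dataset with $S_i\in\mathcal Z_i^{n_i}$, every matrix passed to $\mathrm{Orth}$ has $\sigma_q\ge\gamma$.

Positive constants $c,C$ depend only on $\beta$, $g$ and, in case (NS), $\mathsf p$. They may change from line to line.

### 4.2 Finite-Horizon Stability Bound

**Theorem 4.1.** Suppose that the assumptions hold, $\mu\le(1-\beta)^2/8$ and $T\ge1$. Fix any schedule $\mathcal C$. If $S$ and $S'$ differ in one sample of client $i$, then
$$
\|X^R(S)-X^R(S')\|\le\frac{2G_{\max}}{L_gn_i}\,Y_i^\kappa(\mathcal C),
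\qquad
Y^\kappa_i(\mathcal C):=\frac1K\sum_{r=0}^{R-1}e^{C(R-r)T^\kappa}\,\mathbf 1\{i\in\mathcal C_r\}.
$$

**Corollary 4.2.** Suppose in addition that the losses at all possible outputs lie in an interval of length $B_\ell$. Put $\varepsilon_i=2G_{\max}^2Y_i^\kappa(\mathcal C)/(L_gn_i)$ and $n_{\rm eff}^{-1}=\sum_ip_i^2/n_i$. With probability at least $1-\delta$,
$$
F(X^R)-\widehat F_S(X^R)\le2\sum_ip_i\varepsilon_i+C\left[\sqrt{\frac{\sum_in_i\varepsilon_i^2}{n_{\rm eff}}}\,\log(2n)\log\frac2\delta+B_\ell\sqrt{\frac{\log(2/\delta)}{n_{\rm eff}}}\right].\tag{1}
$$

The proof divides a round into blocks of normalized length $\tau$. On each block it measures the perturbation in a fixed norm adapted to $\mathrm{Orth}$. In case (P), freezing the norm contributes $\tau$ to the exponent and changing it contributes $\sqrt{T/\tau}$, which balance at $T^{1/3}$. In case (S), the norm needs a regularization parameter $\epsilon$. The main contributions become $\epsilon T$, $\tau/\epsilon$ and $\sqrt{T/(\tau\epsilon)}$, which balance at $T^{3/5}$.

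### 4.3 Matching Lower Bounds

A *two-client instance* satisfies the assumptions and has $N=K=2$, $n_1=n_2=n/2$, $p_1=p_2=1/2$ and $X^0=M^0=0$.

**Theorem 4.3.** Fix $\beta\in[0,1)$ and one of the three maps. There are constants $g_0,T_0$ such that the following holds whenever $g\ge g_0$, $\mu\le1$ and $T\ge T_0$. For every $R\ge1$ and every even $n$, some two-client instance has neighboring datasets with
$$
\|X^R(S)-X^R(S')\|\ge\frac{\theta}{L_g}\,(RE)^{-C}\min\left\{1,\frac{e^{cRT^\kappa}}n\right\}.
$$
The matrices have size $2\times4$ in case (P), $1\times4$ in case (S), and $2\times3$ in case (NS).

Fix $\mu\le(1-\beta)^2/8$ and take $T$ large. Theorems 4.1 and 4.3 then give, uniformly in $R$,
$$
\log\ \sup\ \frac{nL_g}{\theta}\,\|X^R(S)-X^R(S')\|=\Theta(RT^\kappa),
$$
where the supremum is over $n$, two-client instances and neighboring datasets.

**Remark 4.1** (Single-machine Muon)**.** If $N=1$, the whole run can be viewed as one round, so the amplification is at most $\exp(C(RT)^\kappa)$. This is sharp, because client 2 contributes nothing to the perturbation in Theorem 4.3 when there is only one round. Adding a second client therefore raises the worst-case exponent from $(RT)^\kappa$ to $RT^\kappa$.

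Instability alone does not imply overfitting. The next theorem supplies this step for the smoothed polar map.

**Theorem 4.4.** In case (P), under the conditions of Theorem 4.3, there is a two-client instance with $d_1=2$, $d_2=O(n^3)$ and $\ell(0,z)=0$ for all $z$ such that, with probability at least $1-1/n$,
$$
F(X^R)-\widehat F_S(X^R)\ge\frac{\lambda}{L_g}\,(RE)^{-C}\min\left\{1,\frac{e^{cRT^{1/3}}}n\right\}^2 .
$$

**Corollary 4.5.** In case (P), fix $\lambda=L_g=1$, $\beta$, $g\ge g_0$ and $\mu\le(1-\beta)^2/8$. Let $T\ge T_0$, and consider two-client instances with $\ell(0,z)\in[0,1]$.

1. If $RT^{1/3}\le c\log n$, every instance has risk gap $\widetilde O(n^{-1/2})$ with probability at least $1-1/n$.
2. If $C\log n\le RT^{1/3}\le\mathrm{polylog}(n)$, some instance has risk gap at least $1/\mathrm{polylog}(n)$ with probability at least $1-1/n$.

For a bounded number of rounds, the bound of [1] certifies $O(\log n)$ local steps. Corollary 4.5 shows that the correct order on convex losses is $\log^3n$.

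Appendices A and B contain auxiliary lemmas. Appendix C proves Theorem 4.1, Appendices D and E prove Theorems 4.3 and 4.4, and Appendix F proves the corollaries.

## 5 Conclusion

On convex losses, the Lipschitz constant of the orthogonalization map does not determine the stability of FedMuon. Local steps enter the worst-case exponent with power $1/3$, $3/5$ or $1$, according to the map. Communication rounds enter linearly in all three cases. For the smoothed polar map, this law also gives the horizon at which overfitting becomes possible.

## A Auxiliary Interpolation Lemmas

Rescale $X$ by $L_g/\theta$, the loss by $L_g/\theta^2$, and the momentum by $1/\theta$. Throughout the appendices we may then assume $L_g=\theta=1$, with stepsize $\mu$ and gradient bound $g$. We write $O$ for $\mathrm{Orth}$.

For a family of triples $(X_a,G_a,f_a)$, define
$$
Q_{ab}=f_a-f_b-\langle G_b,X_a-X_b\rangle-\tfrac12\|G_a-G_b\|^2 .
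$$
The points, gradients and values of a convex $1$-smooth function satisfy $Q_{ab}\ge0$. The family has *slack* $\Gamma$ if $Q_{ab}\ge\Gamma$ for all $a\ne b$. The first lemma is the interpolation theorem of [10], in the form that we need.

**Lemma A.1.** Suppose that a bounded family satisfies $Q_{ab}\ge0$ for all $a,b$. Then some convex $1$-smooth $f$ has $f(X_a)=f_a$ and $\nabla f(X_a)=G_a$ for all $a$. All its gradients lie in the closed convex hull of the $G_a$.

*Proof.* Let $\bar f(Y)=\sup_a\{f_a+\langle G_a,Y-X_a\rangle+\frac12\|G_a\|^2\}$, and let $f(X)=\min_Y\{\bar f(Y)+\frac12\|X-Y\|^2\}$. This Moreau envelope is convex and $1$-smooth, and its gradients are subgradients of $\bar f$. At $Y=X_b-G_b$, the $a$-th term of the supremum equals $f_b-\frac12\|G_b\|^2-Q_{ab}$. Thus $G_b\in\partial\bar f(X_b-G_b)$, so $X_b-G_b$ is the minimizer for $X=X_b$. The claims follow. ∎

**Lemma A.2.** Let a finite family have slack $\Gamma\in(0,1]$, and let $\|X_a-X_b\|,\|G_a-G_b\|\le\Lambda$ with $\Lambda\ge1$. Let $\varrho\le\Gamma/(25\Lambda)$. For each $a$, let $\psi_a$ be convex and $1$-smooth, with $\psi_a(0)=0$ and $\|\nabla\psi_a(0)\|\le\varrho$. Then some convex $1$-smooth $f$ satisfies, for all $a$ and all $\|Y\|\le\varrho$,
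$$
f(X_a+Y)=f_a+\langle G_a,Y\rangle+\psi_a(Y),\qquad\nabla f(X_a+Y)=G_a+\nabla\psi_a(Y).
$$
All gradients of $f$ lie within $2\varrho$ of the convex hull of the $G_a$.

*Proof.* We apply Lemma A.1 to the displayed triples. Triples with the same $a$ come from one convex $1$-smooth function. For $a\ne b$, use $|\psi_a(Y)|\le2\varrho^2$ and $\|\nabla\psi_a(Y)\|\le2\varrho$. Expanding the definition shows that $Q_{ab}$ changes by at most $7\Lambda\varrho+16\varrho^2\le\Gamma$. ∎

## B Regularity of the Orthogonalization Maps

This appendix concerns cases (P) and (S). Call $M$ *admissible* if $\|M\|\le g$ and, in case (S), $\sigma_q(M)\ge1$. In case (S), the existence of an admissible matrix forces $q\le g^2$.

**Lemma B.1.** There is a function $\Phi$, with $0\le\Phi(Y)\le g^2$ for $\|Y\|\le g$, such that
$$
D(Y,M):=\Phi(Y)-\Phi(M)-\langle O(M),Y-M\rangle
$$
satisfies, for all $Y$ and all admissible $M,M'$,
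$$
0\le D(Y,M)\le\tfrac12\|Y-M\|^2,\qquad D(M,M')\ge\tfrac12\|O(M)-O(M')\|^2 .
$$
In particular, $O$ is $1$-Lipschitz on admissible matrices.

*Proof.* By transposition assume $d_1\ge d_2$. Put $\hat Y=Y$ in case (S) and $\hat Y=\binom YI$ in case (P). Let $\Phi(Y)=\|\hat Y\|_*-\|\hat0\|_*$. It is nonnegative, and is at most $\sqrt q\|Y\|$ in case (S) and $\|Y\|^2/2$ in case (P).

Take the polar decomposition $\hat M=U\Sigma$, with $U^\top U=I$ and $\Sigma\succeq I$. Then $O(M)$ is the top block of $U$, so $D(Y,M)=\|\hat Y\|_*-\langle U,\hat Y\rangle\ge0$. The inequality $\|\hat Y\|_*\le\frac12\|\hat Y\Sigma^{-1/2}\|^2+\frac12\operatorname{tr}\Sigma$ gives
$$
D(Y,M)\le\tfrac12\|(\hat Y-\hat M)\Sigma^{-1/2}\|^2\le\tfrac12\|Y-M\|^2 .
$$
Finally, $D(M,M')=\operatorname{tr}\Sigma-\langle U',U\Sigma\rangle=\frac12\|(U-U')\Sigma^{1/2}\|^2\ge\frac12\|U-U'\|^2$. ∎

Let $\mathbb H$ be the space of all square matrices of order $d_1+d_2$, with inner product $\frac12\operatorname{tr}(Z^\top Z')$. We embed $\mathbb R^{d_1\times d_2}$ isometrically in $\mathbb H$ by $M\mapsto\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$.

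**Lemma B.2.** To each admissible pair $(M,M')$ one can assign a self-adjoint operator $P$ and an orthogonal projection $\Pi$ on $\mathbb H$ such that
$$
O(M')-O(M)=P(M'-M),\qquad c\Pi\preceq P\preceq\Pi .
$$
The operators assigned to two admissible pairs satisfy
$$
\|P-\tilde P\|\le C\big(\|M-\tilde M\|+\|M'-\tilde M'\|\big),
$$
$$
\|\Pi-\tilde\Pi\|\le C\big(\|O(M)-O(\tilde M)\|+\|O(M')-O(\tilde M')\|\big).
$$
In case (P), $\Pi=I$.

*Proof.* We use the classical divided-difference representation; see [14]. Let $A,A'$ be the embedded matrices, with orthonormal eigenvectors $v_i,v'_j$ and eigenvalues $\lambda_i,\lambda'_j$. The embedding of $O(M)$ is $\varphi(A)$, where $\varphi(x)=x/\sqrt{1+x^2}$ or $\varphi(x)=\operatorname{sign}x$. The first identity holds for any $P$ that multiplies $v_iv_j'^\top$ by
$$
\frac{\varphi(\lambda_i)-\varphi(\lambda'_j)}{\lambda_i-\lambda'_j}\qquad\text{whenever }\lambda_i\ne\lambda_j' .
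$$

In case (P), take $P=\int_0^1\varphi'(\mathcal A_s)\,ds$, where $\mathcal A_sZ=sAZ+(1-s)ZA'$. Then $(1+g^2)^{-3/2}I\preceq P\preceq I$. We have
$$
\varphi'(x)=\frac2{\sqrt\pi}\int_0^\infty\sqrt t\,e^{-t}e^{-tx^2}dt,\qquad
\|e^{-t\mathcal A_s^2}-e^{-t\tilde{\mathcal A}_s^2}\|\le t\|\mathcal A_s^2-\tilde{\mathcal A}_s^2\|\le2gt\|\mathcal A_s-\tilde{\mathcal A}_s\|,
$$
which gives the Lipschitz bound.

In case (S), define the commuting self-adjoint operators
$$
\mathcal NZ=\varphi(A)Z-Z\varphi(A'),\qquad\mathcal LZ=\varphi(A)AZ+Z\varphi(A')A' .
$$
Let $\Pi$ project onto the range of $\mathcal N$, and put $P=|\mathcal N|(\mathcal L+I-\Pi)^{-1}$. On that range, the eigenvalues of $P$ are $|\varphi(\lambda_i)-\varphi(\lambda_j')|/(|\lambda_i|+|\lambda'_j|)\in[1/g,1]$. These are the required divided differences. The spectrum of $\mathcal N$ lies in $\{0,\pm1,\pm2\}$, so $\Pi$ and $|\mathcal N|$ are fixed polynomials in $\mathcal N$. They are therefore Lipschitz in $(O(M),O(M'))$. Since $O$ and $\mathcal L$ are Lipschitz in the momenta and $\mathcal L+I-\Pi\succeq I$, the bound for $P$ follows. ∎

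## C Neighboring-Dataset Stability Recursion

Let $\mu\le(1-\beta)^2/8$. A *local run* on a convex, $1$-smooth, $g$-Lipschitz function $f$ is
$$
G_k=\nabla f(X_k),\quad M_{k+1}=\beta M_k+(1-\beta)G_k,\quad O_k=O(M_{k+1}),\quad X_{k+1}=X_k-\mu O_k ,
$$
with $\|M_0\|\le g$. In cases (P) and (S) we require $M_1,\dots,M_E$ to be admissible.

The first lemma limits the oscillation of a local run. It is essential that the bound for the directions has no factor depending on the length of the interval.

**Lemma C.1.** In cases (P) and (S), there are $w_k\ge0$ with $\sum_kw_k\le C$ for which the following holds. For every interval $\mathcal I=\{u,\dots,v-1\}\subset\{0,\dots,E-1\}$, with $w(\mathcal I)=\sum_{k\in\mathcal I}w_k$,
$$
\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\|O_k-O_u\|^2\le4w(\mathcal I),\qquad
\max_{k\in\mathcal I}\|M_{k+1}-M_{u+1}\|^2\le6(1+\mu|\mathcal I|)\,w(\mathcal I).
$$

*Proof.* Put $l_k=\|G_k-M_k\|^2$ and $\nu_k=\Phi(G_k)-\Phi(G_{k+1})+\frac12l_{k+1}$. For $u\le k$, Lemma B.1 gives
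$$
\begin{aligned}
\langle G_u-G_{k+1},O_k\rangle&=\Phi(G_u)-\Phi(G_{k+1})+D(G_{k+1},M_{k+1})-D(G_u,M_{k+1})\\
&\le\sum_{j=u}^k\nu_j-D(G_u,M_{k+1}).
\end{aligned}\tag{2}
$$
Cocoercivity of $\nabla f$ and the case $u=k$ imply $\|G_{k+1}-G_k\|^2\le\mu\nu_k$. In particular, $\nu_k\ge0$.

Since $G_{k+1}-M_{k+1}=\beta(G_k-M_k)+(G_{k+1}-G_k)$, we have $l_{k+1}\le\beta l_k+\mu\nu_k/(1-\beta)$. Summing gives $\sum_{k\ge1}l_k\le4g^2/(1-\beta)+\sum\nu_k$. By definition, $\sum\nu_k\le g^2+\frac12\sum_{k\ge1}l_k$. Both sums are therefore at most $C$. Set $w_k=\nu_k+l_k$.

By convexity,
$$
0\le f(X_v)-f(X_u)-\langle G_u,X_v-X_u\rangle\le\mu\sum_{k\in\mathcal I}\langle G_u-G_{k+1},O_k\rangle .
$$
With (2), this gives $\sum_{k\in\mathcal I}D(G_u,M_{k+1})\le|\mathcal I|\sum_{j\in\mathcal I}\nu_j$. Also $\|G_u-M_{u+1}\|^2\le l_u$, so
$$
\begin{aligned}
D(G_u,M_{k+1})&=D(G_u,M_{u+1})+D(M_{u+1},M_{k+1})+\langle O_u-O_k,G_u-M_{u+1}\rangle\\
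&\ge\tfrac14\|O_u-O_k\|^2-l_u .
\end{aligned}
$$
This proves the first bound. The second follows from $\|M_{k+1}-M_{u+1}\|\le\sqrt{l_k}+\sqrt{l_u}+\|G_k-G_u\|$ and $\|G_k-G_u\|^2\le\mu|\mathcal I|\sum_{j\in\mathcal I}\nu_j$. ∎

Now take local runs on $f$ and $f'$, where $\sup\|\nabla f-\nabla f'\|\le\Delta$. Put
$$
x_k=X'_k-X_k,\qquad m_k=M_k'-M_k,\qquad\zeta=\max\{\|m_0\|,\Delta\}.
$$
Let $h_k=\nabla f(X_k')-\nabla f(X_k)$, and define $\hat m_0=0$ and $\hat m_{k+1}=\beta\hat m_k+(1-\beta)h_k$. Then $\|m_k-\hat m_k\|\le\zeta$ for all $k$. The next lemma shows that momentum nearly preserves cocoercivity.

**Lemma C.2.** In cases (P) and (S),
$$
\langle x_k,\hat m_{k+1}\rangle\ge\tfrac12\|\hat m_{k+1}\|^2-\zeta^2,\qquad\|\hat m_{k+1}\|^2\le4\|x_k\|^2+4\zeta^2 .
$$

*Proof.* Let $z_k=\langle x_k,\hat m_k\rangle-\frac12\|\hat m_k\|^2$, so $z_0=0$. By $\langle x_k,h_k\rangle\ge\|h_k\|^2$ and Cauchy–Schwarz,
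$$
\langle x_k,\hat m_{k+1}\rangle\ge\beta z_k+\tfrac\beta2\|\hat m_k\|^2+(1-\beta)\|h_k\|^2\ge\beta z_k+\frac{\|\hat m_{k+1}\|^2}{1+\beta}.\tag{3}
$$
Since $\|x_{k+1}-x_k\|\le\mu(\|\hat m_{k+1}\|+\zeta)$,
$$
z_{k+1}\ge\beta z_k+\Big(\frac{1-\beta}4-2\mu\Big)\|\hat m_{k+1}\|^2-\frac{\mu\zeta^2}4\ge\beta z_k-\frac{\mu\zeta^2}4 .
$$
Hence $z_k\ge-\zeta^2$, and (3) gives the first claim. The second follows from the first and $\langle x,\hat m\rangle\le\|x\|^2+\frac14\|\hat m\|^2$. ∎

**Proposition C.3.** In all three cases, if $T\ge1$, then
$$
\|x_E\|+\|m_E\|\le e^{CT^\kappa}(\|x_0\|+\|m_0\|+\Delta).
$$

*Proof.* Case (NS) is the argument of [1]. The normalization is $2$-Lipschitz and maps into the unit ball, where the matrix polynomial is $C$-Lipschitz. Thus $\max\{\|x_k\|+\Delta,\|m_k\|\}$ grows by a factor of at most $1+C\mu$ per step. We turn to (P) and (S).

*Blocks.* Let $\tau\in[1,T]$. Partition $\{0,\dots,E-1\}$ into consecutive intervals $\mathcal I_j$ whose lengths lie between $\lceil\tau/\mu\rceil$ and twice that number. There are at most $T/\tau$ of them. Let $u_j=\min\mathcal I_j$, and put
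$$
a(k,u)=\|O_k-O_u\|+\|O'_k-O'_u\|,\qquad b(k,u)=\|M_{k+1}-M_{u+1}\|+\|M'_{k+1}-M'_{u+1}\|.
$$
Applying Lemma C.1 to both runs, on $\mathcal I_j$ and on $\mathcal I_j\cup\mathcal I_{j+1}$, gives
$$
\begin{aligned}
\mu\sum_j\sum_{k\in\mathcal I_j}a(k,u_j)^2&\le C\tau,&\qquad\sum_ja(u_{j+1},u_j)^2&\le C,\\
\mu\sum_j\sum_{k\in\mathcal I_j}b(k,u_j)^2&\le C\tau^2,&\sum_jb(u_{j+1},u_j)^2&\le C\tau .
\end{aligned}\tag{4}
$$
For the upper right bound, average $a(u_{j+1},u_j)^2\le2a(k,u_j)^2+2a(k,u_{j+1})^2$ over $k\in\mathcal I_{j+1}$.

*Adapted norms.* Let $P_k,\Pi_k$ be the operators of Lemma B.2 for $(M_{k+1},M'_{k+1})$. Then $x_{k+1}=x_k-\mu P_km_{k+1}$. For $\epsilon\in(0,1]$, put $B_j=P_{u_j}+\epsilon(I-\Pi_{u_j})$ and
$$
|x|_j^2=\langle x,B_j^{-1}x\rangle=\langle x,P_{u_j}^+x\rangle+\epsilon^{-1}\|(I-\Pi_{u_j})x\|^2 .
$$
We have $\|x\|^2\le|x|_j^2\le C\|x\|^2/\epsilon$. For $k\in\mathcal I_j$, let $\chi_k=\|B_j^{-1/2}(P_k-B_j)\|\le C/\sqrt\epsilon$. Let $\chi_j^*\ge0$ be the least number with $|\cdot|_{j+1}\le(1+\chi^*_j)|\cdot|_j$.

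Note that $(I-\Pi_u)P_k=(\Pi_k-\Pi_u)P_k$. Also, the pseudoinverse $P^+=(P+I-\Pi)^{-1}-(I-\Pi)$ is Lipschitz in the momenta. In case (S), Lemma B.2 therefore gives
$$
\chi_k\le C\Big(b(k,u_j)+\frac{a(k,u_j)}{\sqrt\epsilon}+\sqrt\epsilon\Big),\qquad
\chi_j^*\le C\Big(b(u_{j+1},u_j)+\frac{a(u_{j+1},u_j)}{\sqrt\epsilon}\Big).
$$
In case (P) we have $\Pi=I$, so only the terms with $b$ remain. Moreover $b\le Ca$ in that case, because $P\succeq cI$.

Let $\Xi=\mu\sum_k\chi_k^2+\sum_j\chi_j^*$. By (4) and Cauchy–Schwarz,
$$
\Xi\le C\big(\tau+\sqrt{T/\tau}\big)\ \text{ in (P)},\qquad
\Xi\le C\Big(\tau^2+\frac\tau\epsilon+\epsilon T+\sqrt T+\sqrt{\frac T{\tau\epsilon}}\Big)\ \text{ in (S)}.
$$
Choose $(\tau,\epsilon)=(T^{1/3},1)$ in (P) and $(T^{1/5},T^{-2/5})$ in (S). Then $\Xi\le CT^\kappa$.

*One step.* Let $k\in\mathcal I_j$, $\hat m=\hat m_{k+1}$ and $y=x_k-\mu P_k\hat m$. Writing $P_k=B_j+(P_k-B_j)$ gives
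$$
|y|_j^2\le|x_k|_j^2-2\mu\langle x_k,\hat m\rangle+2\mu\chi_k|x_k|_j\|\hat m\|+2\mu^2(1+\chi_k^2)\|\hat m\|^2 .
$$
Bound the third term by $\frac\mu2\|\hat m\|^2+2\mu\chi_k^2|x_k|_j^2$. Both parts of Lemma C.2 and $\mu\le1/8$ then give
$$
|y|_j^2\le(1+3\mu\chi_k^2)|x_k|_j^2+\mu(2+\chi_k^2)\zeta^2 .
$$
Since $\|x_{k+1}-y\|\le\mu\zeta$, Young's inequality yields
$$
|x_{k+1}|_j^2\le(1+1/E)(1+3\mu\chi_k^2)|x_k|_j^2+C\mu T\zeta^2/\epsilon .
$$
Unrolling over steps and blocks gives
$$
\max_k\|x_k\|^2\le C\,\frac{T^2}\epsilon\,e^{3\Xi}(\|x_0\|^2+\zeta^2).
$$
Finally, $\|m_E\|\le\max_k\|x_k\|+\zeta$. The polynomial factor is absorbed into $e^{CT^\kappa}$. ∎

**Proof of Theorem 4.1.** Let $\mathsf d_r=\|X^r-X'^r\|+\|M^r-M'^r\|$, so $\mathsf d_0=0$. Proposition C.3 applies with $\Delta=2g/n_i$ for client $i$ and with $\Delta=0$ for the others. Averaging over $\mathcal C_r$ gives
$$
\mathsf d_{r+1}\le e^{CT^\kappa}\Big(\mathsf d_r+\frac{2g}{Kn_i}\mathbf 1\{i\in\mathcal C_r\}\Big).
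$$
Unroll this recursion and undo the rescaling. ∎

## D Amplifying Trajectories

In this appendix we feed prescribed gradients into the algorithm. Appendix E realizes them by convex losses.

### D.1 One Local Run

Near the matrices used below, each map has the form $O(M)=\mathsf K(MM^\top)M$ with $\mathsf K$ symmetric. Thus $O$ is odd, and it commutes with appending zero columns and with applying a linear isometry to the rows.

We use a large constant $A$, then a small constant $c_0$, then a large $T_0$, chosen in that order. Up to (7), the constants $c,C$ do not depend on these three. Choose
$$
\omega\in\big[\tfrac12c_0T^{-(1-\kappa)/2},\ c_0T^{-(1-\kappa)/2}\big]\quad\text{with}\quad\omega T\in4\pi\mathbb Z,
$$
and put $\vartheta=\mu\omega$. Starting from $X_0=M_0=0$, run the local update with the gradients
$$
G_k=\big(1+\varsigma(1-k/E)\big)U+aW(k\vartheta),\qquad0\le k<E .
$$
The parameters are as follows.

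**Case (P).** Take $\varsigma=1$, $a=A^2\omega$, and
$$
U=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad W(\phi)=\begin{pmatrix}\cos\phi&\sin\phi&0\\\sin\phi&-\cos\phi&0\end{pmatrix}.
$$

**Case (S).** Let $u_*=1+3/(1-\beta)$. Take $\varsigma=1/u_*$, $a=A\omega^2$, $U=(0,0,u_*)$ and $W(\phi)=(\cos\phi,\sin\phi,0)$.

**Case (NS).** Take $a=0$, $W=0$ and $U=\operatorname{diag}(2u_*,u_*)$ for a small $u_*>0$. The map $O$ preserves diagonal matrices. With $r=(\sigma_1^2+\sigma_2^2)^{1/2}$, its Jacobian on them has entries
$$
\mathsf p'\Big(\frac{\sigma_i}{1+r}\Big)\Big(\frac{\mathbf 1\{i=j\}}{1+r}-\frac{\sigma_i\sigma_j}{r(1+r)^2}\Big).
$$
This tends to $\mathsf p'(0)I$ as $r\to0$, and so does $\mathsf K$. The Jacobian is nonsymmetric at $U$, because $\mathsf p'(2x)\ne\mathsf p'(x)$ for small $x>0$. Fix $u_*$ so small that $\mathsf K$ and the symmetric part of the Jacobian are positive definite at $uU$ for $0<u\le2$.

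Let $J(u)$ be the inverse Jacobian at $uU$. Normalize its symmetric part, and negate a column of the normalizing matrix if necessary. This gives an invertible $\mathsf S$ and $b_*>0$ with
$$
\mathsf S^\top J(1)\mathsf S=\begin{pmatrix}1&-b_*\\b_*&1\end{pmatrix}.
$$
The curve $V(\phi)=\mathsf S(\cos\phi,\sin\phi)^\top$, read as a curve of diagonal matrices, has $\langle V,J(1)V'\rangle=-b_*$. Fix $\varsigma\in(0,1)$ such that
$$
-\langle V(\phi),J(u)V'(\phi)\rangle\ge b_*/2\qquad\text{for all }\phi\text{ and }|u-1|\le\varsigma .\tag{5}
$$

In all three cases, $\mathsf K(MM^\top)$ is smooth and at least $cI$ in a fixed neighborhood of $\{uU:1-\beta\le u\le2\}$. Summing the momentum recursion gives
$$
M_{k+1}=u_kU+b_kW(k\vartheta)+b_k'W(k\vartheta+\pi/2),\tag{6}
$$
where $1-\beta^{k+1}\le u_k\le1+\varsigma$ and $|b_k'|\le a$. Since $\vartheta$ is small, $b_k=a(1-\beta)\sum_{j\le k}\beta^j\cos j\vartheta$ lies in $[ca,a]$.

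**Lemma D.1.** There are values $f_k$ such that $(X_k,G_k,f_k)_{0\le k<E}$ has slack $E^{-2}$.

*Proof.* Let $\bar G_l=(G_l+G_{l+1})/2$, and define $f_0=0$ and $f_{l+1}=f_l+\langle\bar G_l,X_{l+1}-X_l\rangle$. Then
$$
f_j-f_k-\langle G_k,X_j-X_k\rangle=\mu\operatorname{sign}(j-k)\sum_{l=\min(j,k)}^{\max(j,k)-1}\langle G_k-\bar G_l,O_l\rangle .
$$
The matrix $O_l$ lies within $Ca$ of $O(u_lU)$, which is orthogonal to every $W(\phi)$. Also $\langle U,O_l\rangle\ge c$. Each signed summand is therefore at least $|k-l-\frac12|(c/E-Ca^2\vartheta)$. Moreover, $\|G_j-G_k\|\le C|j-k|(1/E+a\vartheta)$. Hence
$$
Q_{jk}\ge\mu^2(j-k)^2\big(c/T-Ca^2\omega-C/T^2\big).
$$
The product $a^2\omega T$ is at most $A^4c_0^3$ in (P), at most $A^2c_0^5$ in (S), and zero in (NS). For small $c_0$ and large $T_0$, we get $Q_{jk}\ge c\mu^2/T=cT/E^2\ge E^{-2}$. ∎

### D.2 A Growing Perturbation

Let $P_k$ now denote the derivative of $O$ at $M_{k+1}$, extended $E$-periodically in $k$.

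**Lemma D.2.** There are $E$-periodic matrices $V_k,Z_k$ and numbers $\alpha_k$ such that
$$
(1+\mu\alpha_k)V_{k+1}=V_k-\mu P_kZ_k,\qquad\langle Z_k,V_k\rangle=A\omega^2,\qquad\langle Z_k,P_kZ_k\rangle\ge0 .
$$
They satisfy $c\le\|V_k\|\le C$ and $\|Z_k\|+|\alpha_k|\le C\omega$. For some constant $k_*$, we also have $\alpha_k\ge c\omega^2$ for $k_*\le k<E$.

*Proof.* *Cases (P) and (NS).* In case (P), work in the plane of matrices supported on the third column, and let
$$
V(\phi)=\big(\cos(\phi/2+\pi/4),\ \sin(\phi/2+\pi/4)\big)^\top .
$$
In case (NS), work in the plane of diagonal matrices, with the curve in (5). In either case $P_k$ preserves the plane. Its inverse $J_k$ there is bounded and has uniformly positive definite symmetric part. Put $V_k=V(k\vartheta)$ and
$$
Z_k=\mu^{-1}J_k\big(V_k-(1+\mu\alpha_k)V_{k+1}\big).
$$
The equation $\langle Z_k,V_k\rangle=A\omega^2$ determines $\alpha_k$. By Taylor expansion,
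$$
\alpha_k=\frac{-\omega\langle V_k,J_kV'(k\vartheta)\rangle-A\omega^2+\mathcal O(\omega^2)}{\langle V_k,J_kV_{k+1}\rangle}.
$$
The denominator lies in $[c,C]$. Since $A\omega\le1$, we get $|\alpha_k|+\|Z_k\|\le C\omega$.

In case (NS), (5) gives $\alpha_k\ge c\omega$ once $\beta^{k+1}\le\varsigma$.

In case (P), $J_k=(I+M_{k+1}M_{k+1}^\top)^{1/2}$. Dropping the zero column in (6), we can write
$$
J_k=\iota_kI+\iota'_k\big(b_kW(k\vartheta)+b'_kW(k\vartheta+\pi/2)\big).
$$
Here $\iota'_k\ge c$, since it is a divided difference of $\sqrt{1+x^2}$ near $u_k$. Direct calculation gives
$$
\langle V,V'\rangle=0,\qquad\langle V,W(\phi)V'\rangle=-\tfrac12,\qquad\langle V,W(\phi+\pi/2)V'\rangle=0 .
$$
The numerator is thus at least $(cA^2-A-C)\omega^2$, which exceeds $\omega^2$ for large $A$.

*Case (S).* Put $V_k=W(k\vartheta+\pi/2)+(0,0,A\omega)$ and $M=M_{k+1}$. In the orthonormal frame $W(k\vartheta),W(k\vartheta+\pi/2),(0,0,1)$,
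$$
M=(b_k,b_k',u_ku_*),\qquad V_k=(0,1,A\omega),\qquad V_{k+1}=(-\sin\vartheta,\cos\vartheta,A\omega).
$$
Both $\langle M,V_k\rangle$ and $\langle M,V_{k+1}\rangle$ lie in $[cA\omega,CA\omega]$. Define
$$
\alpha_k=\frac{b_k\sin\vartheta+b_k'(1-\cos\vartheta)}{\mu\langle M,V_{k+1}\rangle}\in[c\omega^2,C\omega^2],\qquad
Y=\frac{V_k-(1+\mu\alpha_k)V_{k+1}}\mu .
$$
Then $Y\perp M$, $\|Y\|\le C\omega$ and $|\langle Y,V_k\rangle|\le C\omega^2$. The operator $P_k$ is $\|M\|^{-1}$ times the projection onto $M^\perp$. Hence
$$
Z_k=\|M\|Y+\frac{A\omega^2-\|M\|\langle Y,V_k\rangle}{\langle M,V_k\rangle}\,M
$$
satisfies the three relations, and $\|Z_k\|\le C\omega$. ∎

Define $\rho_0=1$, $\rho_{t+1}=(1+\mu\alpha_t)\rho_t$ and $x_t=\rho_tV_t$. Put
$$
m_0=m_1=0,\qquad m_{t+1}=\rho_tZ_t\ \ (t\ge1),\qquad h_t=\frac{m_{t+1}-\beta m_t}{1-\beta}.
$$
Then $h_0=0$, $\|h_t\|\le C\omega\rho_t$, and $x_{t+1}=x_t-\mu P_tm_{t+1}$ for $t\ge1$. For $t\ge2$, using that $\omega$ is small,
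$$
(1-\beta)\langle h_t,x_t\rangle=A\omega^2(\rho_t^2-\beta\rho_{t-1}^2)+\beta\mu\langle m_t,P_{t-1}m_t\rangle\ge\tfrac{1-\beta}2A\omega^2\rho_t^2 .
$$
For large $A$ and $t\ge2$, it follows that
$$
\|\tilde x-x_t\|\le\omega\rho_t\quad\Longrightarrow\quad\langle h_t,\tilde x\rangle>\|h_t\|^2 .\tag{7}
$$
We now fix $A$ and $c_0$. Only $k_*$ indices per period can violate $\alpha_k\ge c\omega^2$, and $\omega E$ is large. Since $\omega^2T\ge cT^\kappa$,
$$
\rho_{t'}\ge c\,\rho_t\exp\big(cT^\kappa(t'-t)/E\big)\qquad(t\le t').\tag{8}
$$

### D.3 The Two-Client Run

Let $H=RE$ and $\epsilon=H^{-7}$. Because $H\ge T_0$, we may assume that $H$ exceeds any fixed constant. Index the steps by $t=rE+k$ with $0\le k<E$.

Append one *clock column* to the matrices. In the *reference run*, client $i$ receives the gradient
$$
G_i^t=[\,\pm G_k\mid\epsilon_te_1\,],\qquad\epsilon_t=\epsilon(2-t/H),
$$
with the plus sign for client 1 and the minus sign for client 2. Let $X_i^t$ be its query point. We include $t=H$, for which $k=0$ and $X_i^H$ is the output.

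By induction, the two clients have opposite main blocks and equal clock columns. The main block of the server state therefore vanishes after every round. At time $t$, the matrix passed to $O$ is $[\pm M_{k+1}\mid\epsilon_t'e_1]$ with $(1-\beta)\epsilon\le\epsilon'_t\le2\epsilon$.

**Lemma D.3.** For each client there are values $f_i^t$ such that $(X_i^t,G_i^t,f_i^t)_{0\le t\le H}$ has slack $H^{-17}$.

*Proof.* The main block of $X_i^t$ is within $CT\epsilon\le H^{-5}$ of $\pm X_k$. Apply Lemma A.2 to the family of Lemma D.1, or its mirror image, with $\psi=0$, $\Lambda=H^2$ and $\varrho=H^{-5}$. This gives a convex $1$-smooth function of the main block with the required gradients at all query points.

Let $y_t$ be the first entry of the clock column of $X_i^t$. Then $y_t-y_{t+1}\ge c\mu\epsilon$, whereas $\epsilon_t-\epsilon_{t+1}=\mu\epsilon/(RT)$. The piecewise linear function through the points $(y_t,\epsilon_t)$, extended by constants, is therefore nondecreasing with slope at most $1/2$. Its primitive is convex and $\frac12$-smooth. Its triples thus satisfy $Q_{tt'}\ge\frac12(\epsilon_t-\epsilon_{t'})^2\ge H^{-17}$ for $t\ne t'$. The two functions depend on disjoint coordinates, so adding them adds the quantities $Q_{tt'}$. ∎

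Put
$$
t_0=\lceil E/2\rceil,\qquad\xi=H^{-22},\qquad s=\frac\xi{H^2}\min\Big\{\frac1{\rho_H},\frac1{n\rho_{t_0}}\Big\}.
$$
By (8),
$$
s\rho_t\le\frac{C\xi}{H^2}\ \ (t\le H),\qquad ns\rho_t\le\frac{C\xi}{H^2}\ \ (t\le t_0),\qquad s\rho_H\ge cH^{-24}\min\Big\{1,\frac{e^{cRT^\kappa}}n\Big\}.\tag{9}
$$
Set $(s_1^t,s_2^t)=(s,0)$ for $t<E$, and $s_1^t=s_2^t=s/2$ for $t\ge E$.

**Lemma D.4.** Consider a two-client run with prescribed gradients whose momenta are within $3\epsilon$ of $\pm M_{k+1}$, padded by at most two zero columns. Add $s_i^th_t$ to the gradient of client $i$ at each time $t$. Then the query points move by $s_i^t\tilde x_i^t$, where, whenever $s_i^t\ne0$,
$$
\|\tilde x_i^t\|\le C\rho_t\quad(0\le t\le H),\qquad\|\tilde x_i^t-x_t\|\le\omega\rho_t\quad(t_0\le t\le H).
$$

*Proof.* The momentum recursion is linear, so the momentum after step $t$ changes by exactly $s_i^tm_{t+1}$. The first server average accounts for the passage from $(s,0)$ to $(s/2,s/2)$. The derivative of $O$ is even and is Lipschitz near these momenta. By (9), the direction therefore changes by $s_i^t(P_tm_{t+1}+\mathrm{err})$ with $\|\mathrm{err}\|\le C\epsilon\rho_t$. Summing and using (8),
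$$
\|\tilde x_i^t-(x_t-x_1)\|\le CH\epsilon\rho_t .
$$
Always $\|x_1\|\le C\rho_t$, and $\|x_1\|\le Ce^{-cT^\kappa}\rho_t$ for $t\ge t_0$. Since $\omega\ge cT^{-1/3}$, both claims hold for large $T_0$. ∎

## E Proofs of the Lower Bounds

We take the two sample spaces to be disjoint. For each $z\in\mathcal Z_i$, we define $\ell(\cdot,z)$ by applying Lemma A.2 to the family of Lemma D.3, with $\Lambda=H^2$ and $\varrho=H^{-20}$. It remains to specify the local models $\psi_t(\cdot,z)$. The resulting losses are convex and $1$-smooth, with gradients bounded by a constant $g_0$.

Every run below has momenta within $C\xi$ of those of the reference run. Its query points are therefore within $CH\xi\le\varrho$ of the reference points, where the local models determine the loss.

**Proof of Theorem 4.3.** Apply Lemma D.4 to the reference run. Client 1 has sample space $\{0,1\}$, and client 2 has a single possible sample.

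For $t<t_0$, use $\psi_t(Y,z)=z\,n_1s\langle h_t,Y\rangle$ for client 1. Its gradient has norm at most $\varrho$ by (9). For $t_0\le t<H$ and $s_i^t\ne0$, use
$$
\psi_t(Y,z)=\frac{\langle h_t,Y\rangle^2}{2\langle h_t,\tilde x_i^t\rangle}
$$
for client $i$. By (7), this function is convex and $1$-smooth. Its gradient is $0$ at $0$ and $s_i^th_t$ at $s_i^t\tilde x_i^t$. All other local models are zero.

Let all samples of client 1 in $S$ equal $0$, and let $S'$ replace one of them by $1$. By induction on $t$, FedMuon follows the reference run on $S$ and the perturbed run on $S'$. The outputs differ by $\frac s2\|\tilde x_1^H\|\ge cs\rho_H$, and (9) gives the stated bound.

It remains to verify Assumption 4.2 in case (S). At every point, the third entry of every gradient lies in $[u_*-1,u_*+2]$ for client 1 and in the negative of this interval for client 2. For any dataset, induction over rounds shows that the third entry of the server momentum has absolute value at most $3/2$. The third entry of each matrix passed to $O$ then has absolute value at least $(1-\beta)(u_*-1)-3/2\ge1$. Since $q=1$, this is the required gap. ∎

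**Proof of Theorem 4.4.** Let $\mathcal D_1$ be uniform on $[n^3]$, and let client 2 have a single possible sample. With probability at least $1-1/n$, the samples of client 1 are distinct. We then identify the dataset with an $n_1$-element subset $S\subset[n^3]$.

*Encoding.* Let $(v_z)$ be the standard basis of $\mathbb R^{n^3}$, and put $\bar v_S=n_1^{-1}\sum_{z\in S}v_z$. All $\bar v_S$ have norm $n_1^{-1/2}$, and distinct ones are at least $1/n_1$ apart. Choose unit vectors $w_S$ in dimension $O(n\log n)$ with $\langle w_S,w_{S'}\rangle\le1/2$ for $S\ne S'$. Normalized random sign vectors suffice, by Hoeffding's inequality and a union bound.

Append a *tag column* to the reference run. In this column, client 1 receives the gradient $\xi n_1^{-1/2}e_1$ at $t=0$, and all other gradients are zero. Perturb this run as in Lemma D.4. Let $y_i^t\in\mathbb R^2$ be the third column of $\tilde x_i^t$. Identify $h_t$, which is supported on that column, with a vector in $\mathbb R^2$. By (7) and Lemma D.4,
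$$
\langle h_t,y_i^t\rangle>\|h_t\|^2,\qquad\|y_i^t\|\ge c\rho_t\qquad(t\ge t_0,\ s_i^t\ne0).\tag{10}
$$

For each $S$, embed this run into wider matrices. Replace each third column $y$ by the block $yw_S^\top$, and each tag column $y$ by the block $\sqrt{n_1}\,y\bar v_S^\top$. This applies an isometry to the rows, so the result is again a run with prescribed gradients. Call it the *$S$-run*, and denote the two new blocks of a matrix $Y$ by $Y_w$ and $Y_v$. The reference run is zero in both blocks, so Lemma D.3 still applies.

For $1\le t<t_0$, the tag block of the query point of client 1 is $\tau_t\bar v_S^\top$, where
$$
\tau_t=-\mu\xi(1-\beta)\sum_{j<t}\beta^j\mathsf K_je_1 .
$$
Here $\mathsf K_j\succeq cI$ is the value of $\mathsf K$ at step $j$, which does not depend on $S$. Thus $c\mu\xi\le\|\tau_t\|\le C\xi$.

*Local models.* At $t=0$, client 1 uses $\psi_0(Y,z)=\xi\langle e_1v_z^\top,Y_v\rangle$.

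For $1\le t<t_0$, consider the triples indexed by $S$ with value zero and
$$
\text{point }\big(\tau_t\bar v_S^\top,\ sy_1^tw_S^\top\big),\qquad\text{gradient }\big(\tfrac12\tau_t\bar v_S^\top,\ sh_tw_S^\top\big).
$$
For $S\ne S'$,
$$
\begin{aligned}
Q_{SS'}&=\tfrac18\|\tau_t\|^2\|\bar v_S-\bar v_{S'}\|^2+\tfrac{s^2}2\big(\langle h_t,y_1^t\rangle-\|h_t\|^2\big)\|w_S-w_{S'}\|^2\\
&\ge c\mu^2\xi^2/n^2-Cs^2\rho_t^2\ \ge\ 0,
\end{aligned}
$$
by (9) and $\mu\ge1/H$. Lemma A.1 gives an interpolating function $\phi_t$ whose gradients have norm at most $C\xi$. Client 1 uses
$$
\psi_t(Y,z)=\phi_t(Y_v,Y_w)-\phi_t(0,0)-\tfrac12\langle\tau_tv_z^\top,Y_v\rangle .
$$
On the $S$-run, its gradient averaged over $z\in S$ is zero in the $v$-block and $sh_tw_S^\top$ in the $w$-block.

For $t_0\le t<H$ and $s_i^t\ne0$, client $i$ uses
$$
\psi_t(Y,z)=\frac{\|Y_w^\top h_t\|^2}{2\langle h_t,y_i^t\rangle}.
$$
By (10), this function is convex and $1$-smooth. Its gradient on the $S$-run is $s_i^th_tw_S^\top$.

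Finally, put $y=\frac s2y_1^H$. At $t=H$, client 1 uses the convex $1$-smooth function
$$
\psi_H(Y,z)=\tfrac12\operatorname{dist}\Big(Y_w,\ \operatorname{conv}\big(\{0\}\cup\{yw_{S'}^\top:S'\ni z\}\big)\Big)^2 .
$$
All other local models are zero.

*The gap.* By induction on $t$, FedMuon on $S$ follows the $S$-run. Its output has $w$-block $yw_S^\top$. The loss of client 1 at the output depends on $z$ only through $\psi_H$, which vanishes for $z\in S$.

For $z\notin S$, consider the unit linear functional in the direction $yw_S^\top$. It equals $\|y\|$ at the output and is at most $\|y\|/2$ on the convex hull. Hence $\psi_H\ge\|y\|^2/8$.

A fresh sample lies outside $S$ with probability at least $1/2$, and client 2 has no gap. Therefore
$$
F(X^R)-\widehat F_S(X^R)\ge\|y\|^2/32\ge cs^2\rho_H^2 ,
$$
and (9) gives the stated bound. Subtracting $f_i^0$ from the losses of client $i$ ensures $\ell(0,z)=0$. ∎

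## F Proofs of Corollaries

**Proof of Corollary 4.2.** The weighted sharp-stability theorem of [1, Appendix C] concerns any deterministic algorithm with losses in $[0,B_\ell]$. It gives (1) with probability at least $1-\delta$, provided that replacing one sample of client $i$ changes every test loss by at most $\varepsilon_i$. Theorem 4.1 and the gradient bound verify this hypothesis. Shifting the loss by a constant does not change the gap. ∎

**Proof of Corollary 4.5.** In case (P), $\|O(M)\|\le\|M\|\le g$. All outputs therefore lie within $gRT$ of the origin, and we may take $B_\ell=1+2g^2RT$. Suppose that $RT^{1/3}\le c\log n$ with $c$ small. Then $B_\ell=O(\log^3n)$ and $\varepsilon_i\le e^{CRT^{1/3}}/n\le n^{-1/2}$, so Corollary 4.2 gives the first claim. Under the hypothesis of the second claim, the minimum in Theorem 4.4 equals one and $RE\le\mathrm{polylog}(n)$. ∎

## G Limitations and Future Work

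The results are sharp in the orders of $R$ and $T$ in the exponent. We do not determine the best dependence on $\beta$ or on $g=G_{\max}/\theta$, and we have not optimized the factor $(RE)^{-C}$. The analysis uses full-batch gradients. The lower bounds use two fully participating clients, and their losses depend on the horizon, stepsize and sample size.

For the exact sign and for Newton–Schulz, the lower bounds concern the distance between neighboring outputs. They do not show that the risk gap has the same exponents. The proof of Theorem 4.4 amplifies many columns at once, whereas our examples for these two maps amplify only a fixed low-dimensional subspace. Their overfitting horizons are not determined here.
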